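# A DETERMINANT PROOF OF THE LADDER POINT THEOREM FOR LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of an optimality theorem of Liu and Ding. The theorem concerns solvable linear semi-infinite programs with continuous data on a compact interval, constraint normals that span the space, and a Slater point. It asserts that some optimal solution is a limit of ladder points. We obtain these ladder points by completing a set of Karush–Kuhn–Tucker constraints to a basis of largest weighted determinant, and their convergence follows from Cramer's rule. No discretization, linear programming theorem or separate treatment of degeneracy is needed. Under the same assumptions, the argument shows that every optimal extreme point is such a limit.

**1. Introduction.** Many methods for linear semi-infinite programming (LSIP) work with finitely many constraints at a time ([3, 4]). The ladder method works with exactly $n$ of them, where $n$ is the number of variables. It was developed for linear programming (LP) by Liu ([7]) and carried over to LSIP by Liu and Ding ([9]). Its iterates, the ladder points, are the basic points of dual feasible bases. A solvable LP problem of full column rank has an optimal ladder point, but an LSIP problem may have none. The main theorem of [9], Theorem 2.3 there, says that under the assumptions below a limit of ladder points is optimal.

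The proof in [9] starts from the Karush–Kuhn–Tucker (KKT) conditions and has two cases. If some ladder has no edge orthogonal to the objective vector, it solves LP problems on finer and finer grids and passes to a convergent subsequence. This case relies on the LP ladder point theorem of [7]. Otherwise, it eliminates variables, builds a second LSIP problem with a new objective, applies the first case to that problem, and lifts the resulting ladders back. Existence conditions for more general LSIP problems were later studied by Liu ([8]). We have not had access to the text of [8], so our comparison is with [9].

We also use the KKT conditions, and we follow [9] in completing the KKT normals to a basis. The difference lies in the choice of the completion. We divide each normal by its slack at an optimal extreme point plus $1/m$, and take a completion of largest absolute determinant. A single inequality, (6) below, then shows that the ladder points converge to that extreme point as $m\to\infty$. This replaces both cases, the grids, the second problem and the LP theorem.

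The ingredients are classical. Maximizing a determinant in order to bound coordinates is the idea behind Auerbach's lemma (see [6]) and the barycentric spanners of Awerbuch and Kleinberg ([1]). Dividing normals by slacks is familiar from affine scaling ([2]). The KKT conditions are quoted in [9]. We include their standard proof, which goes back to John ([5]), so that only linear algebra and elementary facts on convexity and compactness are assumed.

Our notation follows [9]. Points of $\mathbb R^n$ are columns, each $a(t)$ is a row of length $n$, and $[v_1;\ldots;v_n]$ is the matrix with rows $v_1,\ldots,v_n$. The problem is the following.

**Problem P.**
$$\min\quad c^Tx \tag{1}$$
$$\text{s. t.}\quad a(t)x\le b(t)\quad\text{for } t\in[\alpha,\beta]. \tag{2}$$

**Assumption 1.** The functions $a$ and $b$ are continuous on $[\alpha,\beta]$.

**Assumption 2.** The rows $a(s_1),\ldots,a(s_n)$ are linearly independent for some $s_1,\ldots,s_n\in[\alpha,\beta]$.

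**Assumption 3.** If problem P is feasible, then some $z$ satisfies $a(t)z<b(t)$ for all $t\in[\alpha,\beta]$.

Assumptions 2 and 3 are those of [9]. Assumption 1 is weaker than its counterpart there, which asks for continuous differentiability and $a(t)\ne0$. Liu and Ding already observe that their proof does not use differentiability.

Section 2 contains the definitions, the theorem and its proof. Section 3 illustrates the construction, and Section 4 is a summary.

**2. The optimality result.** We first recall the terminology of [7, 9].

**Definition 2.1.** A set $I=\{t_1,\ldots,t_n\}\subset[\alpha,\beta]$ *generates a ladder* if $a(t_1),\ldots,a(t_n)$ are linearly independent and $-c^T$ is a nonnegative combination of them. Its *ladder point* $x_I$ is the solution of $a(t_i)x=b(t_i)$, $i=1,\ldots,n$. A *generalized ladder point* is the limit of a convergent sequence of ladder points.

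The KKT conditions are needed in the following form. The value $k=0$ occurs when $c=0$.

**Lemma 2.2.** (See e.g. [3, 4].) *Let Assumptions 1 and 3 hold, let $x^*$ be optimal, and put $\sigma(t)=b(t)-a(t)x^*$. Then there are zeros $t_1,\ldots,t_k$ of $\sigma$, with $0\le k\le n$, such that $a(t_1),\ldots,a(t_k)$ are linearly independent and*
$$-c^T=\sum_{i=1}^k\lambda_i a(t_i),\qquad \lambda_i\ge0. \tag{3}$$

**Proof.** The set $K=\operatorname{conv}\big(\{c\}\cup\{a^T(t)\mid\sigma(t)=0\}\big)$ is compact. Its point $p$ of least Euclidean norm satisfies $u^Tp\ge\|p\|^2$ for all $u\in K$. Suppose that $p\neq0$. Then $c^Tp>0$, and $\sigma$ is positive, hence bounded away from zero, on the compact set $\{t\mid a(t)p\le0\}$. For small $\eta>0$ we therefore have $\sigma(t)+\eta\,a(t)p\ge0$ for all $t$. So $x^*-\eta p$ is feasible and better than $x^*$, a contradiction.

Thus $0\in K$, that is, some convex combination $\mu c^T+\sum_i\mu_i a(t_i)$ with $\sigma(t_i)=0$ vanishes. Here $\mu>0$, because $a(t_i)(x^*-z)>0$ for every $i$ by Assumption 3. Dividing by $\mu$ gives (3).

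Take a representation (3) with the fewest terms. If its rows were dependent, we would have $\sum_i\gamma_i a(t_i)=0$ with some $\gamma_i>0$. Replacing $\lambda_i$ by $\lambda_i-\theta\gamma_i$, where $\theta=\min_{\gamma_i>0}\lambda_i/\gamma_i$, would then remove a term. $\square$

We can now prove the theorem of Liu and Ding. The second sentence of (b) is an addition to their statement.

**Theorem 2.3.** *The following hold for problem P.*

(a) *A generalized ladder point is optimal exactly when it is feasible.*

(b) *Under Assumptions 1–3, an optimal solution exists exactly when some generalized ladder point is feasible, and hence optimal. Moreover, every optimal extreme point of the feasible region is then a generalized ladder point.*

(c) *Under Assumptions 1–3, no optimal solution exists exactly when there are no generalized ladder points or all of them are infeasible.*

**Proof.** (a) Let $I=\{t_1,\ldots,t_n\}$ generate a ladder, with $-c^T=\sum_i\lambda_i a(t_i)$ and $\lambda_i\ge0$. For every feasible $x$,
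$$c^Tx-c^Tx_I=\sum_{i=1}^n\lambda_i\big(b(t_i)-a(t_i)x\big)\ge0 .$$
The inequality $c^Tx\ge c^Tx_I$ passes to limits of ladder points, so a feasible limit is optimal. Conversely, optimal points are feasible.

(b) Sufficiency follows from (a). Suppose now that the closed convex set $S$ of optimal solutions is non-empty.

*Choice of the point.* By Assumption 2, the $n$ slacks $b(s_i)-a(s_i)x$ are affine coordinates on $\mathbb R^n$, and they are nonnegative on $S$. The sum of their square roots is therefore continuous and strictly concave on $S$, with bounded sublevel sets. Let $x^*$ minimize it over $S$. If $x^*+y$ and $x^*-y$ are both feasible, then both lie in $S$, and strict concavity forces $y=0$. In other words, $x^*$ is an extreme point of the feasible region:
$$x^*\pm y\ \text{ both feasible}\quad\Longrightarrow\quad y=0. \tag{4}$$
It remains to show that any optimal $x^*$ satisfying (4) is a generalized ladder point.

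*Choice of the ladders.* Take $\sigma$ and $t_1,\ldots,t_k$ from Lemma 2.2. For a positive integer $m$, put
$$v(t)=\frac{a(t)}{\sigma(t)+1/m}.$$
Keeping $t_1,\ldots,t_k$ fixed, choose the remaining indices $t_{k+1},\ldots,t_n\in[\alpha,\beta]$, if any, to maximize
$$\big|\det[v(t_1);\ldots;v(t_n)]\big| .$$
The maximum exists by compactness. It is positive because, by Assumption 2, the rows $a(t_1),\ldots,a(t_k)$ can be completed to a basis by rows $a(t)$. In view of (3), the set $\{t_1,\ldots,t_n\}$ generates a ladder. Write its ladder point as $x^*+y^m$. Then $a(t_i)y^m=\sigma(t_i)$ for all $i$, so
$$v(t_i)y^m=0\quad(i\le k),\qquad 0\le v(t_i)y^m<1\quad(i>k). \tag{5}$$

*Convergence.* Given $t\in[\alpha,\beta]$, write $v(t)=\sum_{i=1}^n\xi_i v(t_i)$. Replacing $t_i$ by $t$ multiplies the determinant by $\xi_i$ (Cramer's rule), so maximality gives $|\xi_i|\le1$ for $i>k$. Together with (5), this yields $|v(t)y^m|\le n$, that is,
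$$|a(t)y^m|\le n\big(\sigma(t)+1/m\big)\quad\text{for all } t\in[\alpha,\beta]. \tag{6}$$
Taking $t=s_1,\ldots,s_n$ shows that the sequence $\{y^m\}$ is bounded. By (6), each of its cluster points $y$ satisfies $|a(t)y|\le n\sigma(t)$ for all $t$. This says that $x^*\pm y/n$ are both feasible, so $y=0$ by (4). Hence the ladder points $x^*+y^m$ converge to $x^*$.

(c) Negate both sides of the equivalence in (b). $\square$

The proof uses no property of $[\alpha,\beta]$ other than compactness, so it applies unchanged to any compact index space. Assumption 3 is used only to obtain (3).

**3. An example.** The following problem shows why both the limit and the weights are needed.

**Example 1.** Consider
$$\min\ x_2\qquad\text{s. t.}\quad 2tx_1-x_2\le t^2\quad\text{for } t\in[-1,1].$$
Assumptions 1–3 hold, with $z=[0;1]$. The constraint at $t=0$ gives $x_2\ge0$, and when $x_2=0$ the constraints near $t=0$ force $x_1=0$. So the origin is the only optimal solution, and $\sigma(t)=t^2$. Since just one constraint is active there, the origin is not a ladder point.

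In Lemma 2.2 we have $k=1$ and $t_1=0$. The quantity to be maximized is
$$\big|\det[v(0);v(t)]\big|=\frac{2m|t|}{t^2+1/m},$$
which is largest at $t=\pm1/\sqrt m$. The resulting ladder points $[\pm1/(2\sqrt m);0]$ tend to the origin. The unweighted absolute determinant $2|t|$ would instead select $t=\pm1$, with ladder points $[\pm1/2;0]$.

**4. Summary.** Under Assumptions 1–3, the ladder point theorem follows from the KKT conditions and one application of Cramer's rule. The same construction covers degenerate and non-degenerate ladders, and it approximates any prescribed optimal extreme point. Since it uses the slacks at that point, it is an existence argument. It makes no claim about the iterates of the algorithm in [9].
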